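\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\scheme}{CoVal}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\round}[1]{\lfloor #1\rceil}

\begin{document}

\title{Byzantine-Resilient Secure Aggregation Without a Threshold:\\ Unconditional Validation of Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretically private schemes for Byzantine-resilient federated learning limit the numbers of Byzantine and colluding users. We show that no such limit is needed to enforce linear matrix inequalities and Euclidean norm bounds on the users' contributions. We assume synchronous private channels, a static set of Byzantine users, and a federator that follows the protocol. There is no trusted setup and no hardness assumption. Our scheme never aborts. For any number $b$ of Byzantine users, except with probability $2^{-\kappa}$, it outputs the honest sum plus a vector that satisfies the constraints on a sum of at most $b$ valid inputs, up to a slack $\varepsilon$. The federator and any set of users, pooling their views after the execution, learn only the sum of the remaining inputs, up to statistical distance $2^{-\kappa}$. Users who fall silent after uploading count as Byzantine and are not protected. The main idea is to sum Gaussian samples whose covariance is an affine function of the input. As an application, FLTrust with the exact ReLU can be run privately under a Byzantine majority, if the total trust score is released with the aggregate. With $n$ users and model dimension $d$, each user then communicates $O(nd)$ integers plus a term polynomial in $n$, $\kappa$, $1/\varepsilon$ and $\log d$.
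\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly aggregating updates that $n$ users compute on their own data. An individual update can expose that data~\cite{zhu}, so secure aggregation~\cite{bonawitz} masks the updates and releases only their sum. Masking also hides misbehavior, and one Byzantine user can move an unchecked sum anywhere~\cite{blanchard}.

A common defense is to restrict what each user may contribute. The simplest restriction is a norm bound. FLTrust~\cite{fltrust} goes further and weights each normalized update by its agreement with a reference update computed by the federator. Since the reference does not come from the users, FLTrust is meant to work even when most of them are Byzantine.

To enforce such a restriction privately, one must check inputs that nobody may see. Existing systems do so under computational assumptions~\cite{eiffel,rofl,acorn,armadillo} or with several non-colluding servers~\cite{prio,talwar}. Xia, Hofmeister, Egger and Bitar~\cite{byitfl} achieved information-theoretic (IT) privacy with a single federator. Their scheme ByITFL replaces the ReLU in FLTrust by a polynomial of degree $D$ and splits each update into $P$ parts. With $b$ Byzantine users, $t$ colluding users and $p$ dropouts, it requires $n\ge 2b+(D+2)(P+t-1)+p+1$. This excludes a Byzantine majority. Indeed, the experiments of~\cite{byitfl}, where half of the users are Byzantine, lie outside this range. The later scheme LoByITFL~\cite{journal} needs only $n\ge b+t+p+P$, but relies on a trusted third party.

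Both conditions imply $t+b<n$, and there is a reason to expect this barrier. If the federator and $t$ users know nothing about some update, then the other $n-t$ users can jointly exchange it for a different one without being noticed. This is the familiar impossibility of unconditional two-party commitment. Once $b\ge n-t$, a user cannot be bound to a hidden update, so the usual plan of committing each update and proving it valid is unavailable.

For elections, the barrier is known to be avoidable. Building on Chaum's pairwise masks~\cite{chaum}, Pfitzmann and Waidner~\cite{pw} gave fault-tolerant anonymous broadcast and voting for any number of unbounded attackers. Broadbent and Tapp~\cite{bt}, and Broadbent, Jeffery and Tapp~\cite{bjt}, gave voting protocols with abort for any number of cheaters. In~\cite{bjt}, a negative vote is exposed because it is likely to fall into an empty bin. Such counting arguments handle linear inequalities one at a time. They do not directly give an efficient test for the curved constraints of FL, since approximating a Euclidean ball within a constant factor takes exponentially many facets~\cite{ball}.

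We propose \scheme\ (covariance validation), which removes the threshold for all constraints given by linear matrix inequalities and Euclidean norm bounds. It validates the \emph{joint} contribution of the Byzantine users, without knowing who they are. Suppose that a valid input $x_i$ satisfies $M(x_i)\succeq0$, where $M$ is affine. Each user draws Gaussian vectors with covariance essentially proportional to $M(x_i)$, and these vectors are securely summed. Covariances add, so the law of the result depends on the honest inputs only through their sum. The Byzantine users do not see the honest samples, so they can add variance but cannot remove it. Hence, if the observed covariance matches the one predicted by the aggregate, their share of $M$ is almost positive semidefinite. If it does not match, a private tracing procedure removes a Byzantine user or one of its links, and the test is repeated.

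Theorem~\ref{thm:main} shows that \scheme\ tolerates any number of Byzantine users and any coalition with the federator. Theorem~\ref{thm:fltrust} applies it to FLTrust with the exact ReLU. Up to an arbitrarily small error, the attackers can do no more harm than in non-private FLTrust. To our knowledge, this is the first IT private version of FLTrust that tolerates a Byzantine majority without trusted setup. It is also, to our knowledge, the first communication-efficient validation of norm and semidefinite constraints, with arbitrarily small slack, beyond the barrier $t+b<n$.

These gains have a price in comparison with~\cite{byitfl}. Privacy and resilience are statistical rather than perfect. The total trust score is released. A user who drops out after uploading loses its privacy. The additive overhead is a polynomial of high degree in $n/\varepsilon$, so ours is a feasibility result. As in~\cite{byitfl,journal}, the federator must follow the protocol.

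Several ingredients are borrowed. Pairwise masks, and the removal of disputed keys after an investigation, come from~\cite{chaum,pw}, and our tracing procedure belongs to that line of work. Splitting Gaussian noise among users is standard in distributed differential privacy~\cite{dwork}. Random projections were used for norm verification in~\cite{talwar}. The new ingredients are the use of the covariance as a private certificate, and a way to turn a failed test into progress without disclosing anything about an honest user.

\section{System Model and Preliminaries}\label{sec:model}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The symbol $\preceq$ is the positive semidefinite order, and $\round{z}=\lfloor z+1/2\rfloor$ is applied entrywise. Statistical distance means total variation distance. For an affine map $f$, put $f_\lin=f-f(0)$ and
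\[
f[a,x]=a f(0)+f_\lin(x).
\]
Thus $f[a,x_1+\dots+x_a]=f(x_1)+\dots+f(x_a)$.

\subsection{System Model}

We consider one training iteration with a federator and $n\ge2$ users. Communication is synchronous, and any two parties share a private authenticated channel. The federator \emph{announces} a message by sending it to all users. There is no setup.

User $i$ holds $x_i\in\mathbb{Z}^d$ with $\|x_i\|_\infty\le q$, where $q\ge1$ is a public integer. There are $J\ge1$ public constraints, each of one of two types. All maps below are affine with integer coefficients, and each constraint has its own integer scale $\Lambda\ge1$.
\begin{itemize}
\item A \emph{matrix constraint} $(M,\Lambda)$ requires $0\preceq M(x)\preceq\Lambda I$, where $M(x)$ is a symmetric $m\times m$ matrix.
\item A \emph{norm constraint} $(\varphi,\psi,\Lambda)$ requires $\|\varphi(x)\|\le\psi(x)\le\Lambda$, where $\varphi$ is vector valued and $\psi$ is scalar.
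\end{itemize}
An input is \emph{valid} if it satisfies all constraints. Examples are linear inequalities, bounds on the Euclidean norm of an update, bounds on the spectral norm of a layer, and bounds on the angle to a reference direction.

Fix $\varepsilon\in(0,1]$. We call $e\in\mathbb{Z}^d$ \emph{$\varepsilon$-admissible for $a$ users} if all constraints satisfy, according to their type,
\begin{equation}\label{eq:adm}
M[a,e]\succeq-\varepsilon\Lambda I,\qquad \|\varphi[a,e]\|\le\psi[a,e]+\varepsilon\Lambda .
\end{equation}
Every sum of $a$ valid inputs satisfies \eqref{eq:adm} with $\varepsilon=0$. For the norm bound $\|x\|\le\Lambda$, condition \eqref{eq:adm} reads $\|e\|\le(a+\varepsilon)\Lambda$. The slack is therefore a fraction of the budget of a \emph{single} user.

Let $\kappa\ge1$ be the security parameter. Let $Q$ bound $n$, $d$, $q$, $J$, $1/\varepsilon$, and the dimensions, scales and absolute values of the coefficients of all constraints. We set $\lambda=\lceil C(\kappa+\log_2Q)\rceil$ for a sufficiently large absolute constant $C$.

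\subsection{Threat Model and Defense Goals}

An arbitrary set $\cB\subseteq[n]$ of $b$ users is Byzantine. It is fixed before the execution. One computationally unbounded adversary controls these users and sees every message sent to them, before it sends its own messages of the same round. Its strategy is arbitrary and may have all datasets built in. The users in $\cH=[n]\setminus\cB$ are honest, that is, they follow the protocol and have valid inputs.

The federator is honest-but-curious. It sends only the prescribed messages, so it does not pass its view to the adversary \emph{during} the execution. Afterwards it may pool its view with any set of users $\cT\supseteq\cB$. A view consists of inputs, coins and received messages. This follows the assumption on the federator in~\cite{journal}, and is close to the friends-and-foes model of~\cite{faf}.

We have two goals. \emph{Resilience} means that the federator obtains the sum of all honest inputs plus an admissible vector. \emph{Privacy} means that, for every strategy and every $\cT\supseteq\cB$, the pooled view can be simulated from $(x_i)_{i\in\cT}$ and $\sum_{i\notin\cT}x_i$.

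Dropouts are counted in $\cB$, so any number of them is tolerated. A user who drops out before uploading has sent nothing that depends on its input. A user who drops out later is not protected. Some restriction on dropouts is natural here: even without Byzantine users, two-round secure aggregation is infeasible when the colluders can be as numerous as the survivors~\cite{zhaosun}.

\section{\scheme}\label{sec:scheme}

The federator maintains a public graph on the \emph{active} users, initially complete. Let $\partial i$ be the set of neighbors of $i$. The execution consists of \emph{attempts}. Whenever the federator deletes an edge or expels a user, it announces the change and starts a new attempt. It expels every user whose message is missing or outside the prescribed range. The scheme has five parts, described in this order:
\begin{enumerate}[label=\Alph*.]
\item Users \textbf{commit} to vectors by uploading them under pairwise masks.
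\item The federator \textbf{traces} any total that honest users cannot have caused.
\item \textbf{Matrix constraints} are validated with Gaussian samples.
\item \textbf{Norm constraints} are reduced to small matrix constraints.
\item The federator \textbf{outputs the aggregate} once all tests pass.
\end{enumerate}
Some procedures come with a \emph{promise} about the honest users' values. An honest user whose value violates a promise stops. We will show that this is very unlikely.

\subsection{Committing}

Each active user $i$ has a vector $w_i\in\mathbb{Z}^\ell$, with the promise $\|w_i\|_\infty\le U$ for a public integer $U\ge1$. Let $R=2^\lambda n\ell U$. For every edge $\{i,j\}$ with $i<j$, user $i$ draws a key $k_{ij}$ uniformly from $\{0,\dots,R-1\}^\ell$ and sends it to $j$, who sets $k_{ji}=-k_{ij}$. A missing or out-of-range key is replaced by $0$. User $i$ then sends to the federator
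\[
c_i=w_i+\sum_{j\in\partial i}k_{ij}\ \in[-nR,nR]^\ell .
\]
All arithmetic is over the integers. The federator computes the \emph{total} $w_\tot=\sum_ic_i$ over the active users. For the analysis, put $w_\cH=\sum_{i\in\cH}w_i$ and define the \emph{Byzantine part} by $w_\cB=w_\tot-w_\cH$. We never assign values to individual Byzantine users.

A \emph{committed variable} is a quantity $v_i=f(w_i)$, where $w_i$ now stacks the input of user $i$ and the vectors it has committed in the current attempt, and $f$ is an affine map with integer coefficients. The map $f$ is the same for all users and is chosen by the federator. Stacking uploads and keys in the same way, an honest user satisfies
\begin{equation}\label{eq:linear}
f(c_i)=v_i+\sum_{j\in\partial i}f_\lin(k_{ij}).
\end{equation}
We put $v_\tot=\sum_if(c_i)$ and $v_\cB=v_\tot-v_\cH$. If $b'$ Byzantine users are active, then $v_\cB=f[b',w_\cB]$.

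\subsection{Tracing}

\textsc{Trace}$(u,U)$ takes a committed integer variable with $u_\tot<0$ and the promise $0\le u_i\le U$. It repeats the following step $L=\lambda+\lceil\log_2(nU)\rceil$ times.
\begin{quote}
Each user draws $u_i'\sim\mathrm{Bin}(u_i,1/2)$ and commits to it with bound $U$. The federator announces which of $u'$ and $u-u'$ has the smaller total, choosing $u'$ in a tie. That variable becomes the new $u$.
\end{quote}
The total remains negative throughout. Write the final variable as $u_i=f(w_i)$. In the \emph{opening}, each user $i$ sends $z_{ij}=f_\lin(k_{ij})$ to the federator for every $j\in\partial i$. If $z_{ij}+z_{ji}\ne0$ on some edge, the federator deletes one such edge. Otherwise it expels a user with $f(c_i)\ne\sum_{j\in\partial i}z_{ij}$. Such a user exists, because the differences between the two sides add up to $u_\tot\ne0$.

\textsc{Check}$(X,r)$ takes a committed $m\times m$ matrix variable and a number $r\ge1$, with the promise $\|X_i\|\le r$. It \emph{passes} if $\|X_\tot\|\le2nr$. Otherwise the federator takes top singular unit vectors of $X_\tot$, multiplies them by $10\sqrt m$, and rounds them to integer vectors $\alpha,\beta$. Rounding has relative error at most $1/20$, so
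\[
\alpha^\top X_\tot\beta\ \ge\ \frac{1-\frac2{20}-\frac1{400}}{(1+\frac1{20})^2}\,\|X_\tot\|\,\|\alpha\|\|\beta\|\ >\ nr\|\alpha\|\|\beta\| .
\]
The federator announces $\alpha$, $\beta$, $V=\lfloor r\|\alpha\|\|\beta\|\rfloor$ and any coefficients of $X$ that are not yet public. The parties run \textsc{Trace} on $u_i=V-\alpha^\top X_i\beta$ with $U=2V$. Here $u_\tot<0$, and the promise of \textsc{Check} implies that of \textsc{Trace}.

\subsection{Validation of a Matrix Constraint}

\textsc{Test}$(M,\Lambda,\varepsilon)$ uses the parameters
\[
\omega=\sqrt m+\sqrt{2\lambda},\quad N=\lceil(750\,\omega/\varepsilon)^2n^3\rceil,\quad \sigma=2^\lambda nmN,\quad \nu=\lceil2n/\varepsilon\rceil,\quad \Delta=2\sigma^2\nu\Lambda,
\]
and the affine map $S(x)=\sigma^2(\nu M(x)+I)$. Write $S_i=S(x_i)$. If $0\preceq M(x_i)\preceq\Lambda I$, then $\sigma^2I\preceq S_i\preceq\Delta I$. The test has three steps.
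\begin{enumerate}
\item Run \textsc{Check}$(S,\Delta)$.
\item User $i$ draws an $m\times N$ matrix $\Gamma_i$ with independent $\mathcal N(0,S_i)$ columns. It commits to $Y_i=\round{\Gamma_i}$ with bound $U=\lceil3\sqrt{N\Delta}\rceil$.
\item Run \textsc{Check}$(X,r)$ with
\begin{equation}\label{eq:X}
X_i=Y_iY_\tot^\top-NS_i,\qquad r=17\omega\sqrt\Delta\,\big(\|Y_\tot\|+\sqrt{N\Delta}\big).
\end{equation}
\end{enumerate}
The test passes if both checks pass.

The choice \eqref{eq:X} is the central point. Its total $X_\tot=Y_\tot Y_\tot^\top-NS_\tot$ compares the observed covariance with the predicted one, which is a quadratic condition. Once $Y_\tot$ is treated as a known coefficient, however, $X_i$ is \emph{affine} in the committed values of user $i$. A failed comparison can therefore be traced.

\subsection{Validation of a Norm Constraint}

Given $(\varphi,\psi,\Lambda)$, put $\gamma=\varepsilon/(120n)$, $m_0=\lceil C'\lambda/\gamma^2\rceil$ and $m_1=\lceil(1+\gamma)\sqrt{m_0}\rceil$, where $C'\ge1$ is a large absolute constant. The federator draws a fresh matrix $\Pi$ with $m_0$ rows and $4\lambda$-wise independent uniform $\pm1$ entries. It announces $\Pi$ through the standard seed, a random polynomial of degree less than $4\lambda$ over a binary field with at least as many elements as $\Pi$ has entries. The parties run \textsc{Test}$(M,2m_1\Lambda,\varepsilon/4)$ with
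\begin{equation}\label{eq:arrow}
M(x)=\begin{pmatrix}m_1\psi(x)&(\Pi\varphi(x))^\top\\ \Pi\varphi(x)&m_1\psi(x)I_{m_0}\end{pmatrix}.
\end{equation}
The extreme eigenvalues of this matrix are $m_1\psi(x)\pm\|\Pi\varphi(x)\|$.

\subsection{Secure Aggregation}

The first attempt begins with a commitment to the inputs $x_i$, with bound $q$. Each later attempt begins with a new input upload from every user whose neighborhood has changed since its last one. This upload uses the \emph{same} keys, restricted to the current neighbors. The parties then validate the $J$ constraints in turn, with fresh randomness. If all tests pass, the federator outputs $x_\tot$. If no active user remains, it outputs $0$. Every unsuccessful attempt shrinks the graph, so the scheme always ends with an output.

\section{Theoretical Analysis}

We first state the guarantees of \scheme\ and then analyze its cost.

\begin{thm}\label{thm:main}
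Consider the model of Section~\ref{sec:model}, with synchronous private channels, valid honest inputs, and a federator that follows the protocol and shares its view only afterwards. For every static Byzantine set $\cB\subseteq[n]$, which includes the dropouts, and every strategy, the following hold.
\begin{enumerate}
\item \emph{Resilience.} With probability at least $1-2^{-\kappa}$, the federator outputs $\sum_{i\in\cH}x_i+e$ after at most $bn+1$ attempts, where $e$ is $\varepsilon$-admissible for some number $b'\le b$ of users, and $e=0$ if $b'=0$.
\item \emph{Privacy.} For every $\cT\supseteq\cB$, the joint view of the federator and $\cT$ is within statistical distance $2^{-\kappa}$ of a distribution that depends on the inputs only through $(x_i)_{i\in\cT}$ and $\sum_{i\notin\cT}x_i$.
\item If $\cB=\emptyset$, the joint view of any set of users, without the federator, is within statistical distance $2^{-\kappa}$ of a distribution that does not depend on the other users' inputs.
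\end{enumerate}
\end{thm}

The proof uses five lemmas. Each lemma about a procedure is conditional on the whole history before that procedure, and assumes that the honest users are active and pairwise adjacent. We write $b'$ for the number of active Byzantine users, and $e=x_\cB$ for the Byzantine part of the input commitment in the current attempt.

\begin{lemma}\label{lem:indep}
In every commitment, $w_\cB$ is independent of the fresh coins with which the honest users draw their vectors $w_i$.
\end{lemma}
\begin{proof}
Keys between honest users cancel, so $w_\cB$ is the sum of the Byzantine uploads and of the keys $k_{ij}$ with $i\in\cH$ and $j\in\partial i\cap\cB$. It is thus determined by the adversary's view. During the commitment, this view gains only keys, since the honest uploads go to the federator.
\end{proof}

\begin{lemma}\label{lem:trace}
Suppose the promise of \textsc{Trace} holds. Except with probability $2^{-\lambda}$, every honest user has $u_i=0$ at the opening, if it is reached. In that case the deleted edge has a Byzantine endpoint, or the expelled user is Byzantine.
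\end{lemma}
\begin{proof}
The promise $0\le u_i\le U$ is preserved by each step. Let $h=u_\cH$ before a step. Then $u'_\cH\sim\mathrm{Bin}(h,1/2)$, so $\zeta=2u'_\cH-h$ has mean zero. The federator keeps $u'$ exactly when $\zeta\le\vartheta$, where $\vartheta=u_\cB-2u'_\cB$. By Lemma~\ref{lem:indep} we may condition on $\vartheta$. The new honest total is $(h+\zeta)/2$ if $\zeta\le\vartheta$, and $(h-\zeta)/2$ otherwise. Its expectation is
\[
h/2+\mathbb{E}\big[\zeta\,\mathbf 1\{\zeta\le\vartheta\}\big]\le h/2 .
\]
Set the honest total to zero if the attempt ends early. After $L$ steps its expectation is at most $nU2^{-L}\le2^{-\lambda}$. It is a sum of nonnegative integers, so Markov's inequality gives the first claim. Two honest users always report opposite values on their edge. By \eqref{eq:linear}, an honest user with $u_i=0$ is not expelled.
\end{proof}

\begin{lemma}\label{lem:gauss}
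Let $N\ge\omega^2$. Let $\Gamma$ be an $m\times N$ matrix with independent $\mathcal N(0,A)$ columns, where $A\preceq\Delta'I$. Let $Y$ be a random matrix with $\|Y-\Gamma\|\le\omega\sqrt{\Delta'}$, and let $W$ be an $m\times N$ matrix independent of $\Gamma$. Except with probability $3\cdot2^{-\lambda}$,
\[
\|Y\|\le3\sqrt{N\Delta'},\qquad \|YY^\top-NA\|\le8\omega\Delta'\sqrt N,\qquad \|YW^\top\|\le3\omega\sqrt{\Delta'}\,\|W\| .
\]
\end{lemma}
\begin{proof}
We use the following bound~\cite[Thm.~II.13]{ds}. For an $a\times a'$ standard Gaussian matrix with $a\le a'$, the largest singular value exceeds $\sqrt{a'}+\sqrt a+s$ with probability at most $\exp(-s^2/2)$. The smallest is below $\sqrt{a'}-\sqrt a-s$ with at most the same probability. We take $s=\sqrt{2\lambda}$.

Write $\Gamma=A^{1/2}Z$ with $Z$ standard Gaussian. Except with probability $2\cdot2^{-\lambda}$, all singular values of $Z$ are within $\omega\le\sqrt N$ of $\sqrt N$. Then $\|\Gamma\|\le2\sqrt{N\Delta'}$ and $\|\Gamma\Gamma^\top-NA\|\le3\omega\Delta'\sqrt N$. This gives the first bound. The second follows from
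\[
\|YY^\top-\Gamma\Gamma^\top\|\le\|Y-\Gamma\|(\|Y\|+\|\Gamma\|)\le5\omega\Delta'\sqrt N .
\]
Condition on $W$ and write $W^\top=OW'$, where $O$ is $N\times m$ with orthonormal columns and $\|W'\|=\|W\|$. The matrix $ZO$ is $m\times m$ standard Gaussian, so $\|ZO\|\le2\omega$ except with probability $2^{-\lambda}$. Hence $\|\Gamma W^\top\|\le2\omega\sqrt{\Delta'}\|W\|$, which gives the third bound.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose $0\preceq M(x_i)\preceq\Lambda I$ for all $i\in\cH$. Except with probability $3(n+1)2^{-\lambda}$, the promises in all three steps of \textsc{Test}$(M,\Lambda,\varepsilon)$ hold, and a passed test implies
\[
-\varepsilon\Lambda I\preceq M[b',e]\preceq4n\Lambda I .
\]
\end{lemma}
\begin{proof}
The promise of Step~1 holds because $\|S_i\|\le\Delta$. Since $\Delta\ge nN$, the rounding errors satisfy
\[
\|Y_i-\Gamma_i\|\le\tfrac12\sqrt{mN}\le\omega\sqrt\Delta,\qquad \|Y_\cH-\Gamma_\cH\|\le\tfrac n2\sqrt{mN}\le\omega\sqrt{n\Delta},
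\]
where $\Gamma_\cH=\sum_{i\in\cH}\Gamma_i$ has independent $\mathcal N(0,S_\cH)$ columns. We apply Lemma~\ref{lem:gauss} to each honest $Y_i$, with $\Delta'=\Delta$ and $W=Y_\cB+\sum_{j\in\cH\setminus\{i\}}Y_j$. We also apply it to $Y_\cH$, with $\Delta'=n\Delta$ and $W=Y_\cB$. Lemma~\ref{lem:indep} gives the required independence. Assume that all these bounds hold.

\emph{Promises.} The bound $\|Y_i\|\le3\sqrt{N\Delta}$ gives the promise of Step~2. For Step~3, write $X_i=(Y_iY_i^\top-NS_i)+Y_i(Y_\tot-Y_i)^\top$. Then
\[
\|X_i\|\le8\omega\Delta\sqrt N+3\omega\sqrt\Delta\big(\|Y_\tot\|+3\sqrt{N\Delta}\big)\le r .
\]

\emph{Soundness.} Put $\theta=\omega/\sqrt N\le\varepsilon/(750n^{3/2})$ and $y=\|Y_\tot\|/\sqrt{N\Delta}$, so that $r=17\theta(y+1)N\Delta$. If both checks pass, then $\|S_\tot\|\le2n\Delta$ and $\|X_\tot\|\le2nr$. Since $Y_\tot Y_\tot^\top=NS_\tot+X_\tot$, we get
\[
y^2\le2n+34n\theta(y+1)\le2n+y+1 .
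\]
Thus $y+1\le4\sqrt n$. It follows that $\|X_\tot\|\le136n^{3/2}\theta N\Delta$ and $\|Y_\cB\|\le\|Y_\tot\|+\|Y_\cH\|\le7\sqrt{nN\Delta}$. The bounds for $Y_\cH$ now read
\[
\|Y_\cH Y_\cH^\top-NS_\cH\|\le8n\theta N\Delta,\qquad \|Y_\cH Y_\cB^\top\|\le21n\theta N\Delta .
\]
Expanding $X_\tot$ gives the identity
\[
NS_\cB=Y_\cB Y_\cB^\top+\big(Y_\cH Y_\cB^\top+Y_\cB Y_\cH^\top\big)+\big(Y_\cH Y_\cH^\top-NS_\cH\big)-X_\tot .
\]
The first term is positive semidefinite, whatever the adversary does. Therefore
\[
S_\cB\succeq-(42+8+136)\,n^{3/2}\theta\Delta I\succeq-\tfrac{\varepsilon}{4}\Delta I .
\]
Also $S_\cB=S_\tot-S_\cH\preceq2n\Delta I$. Finally, substitute $S_\cB=\sigma^2(\nu M[b',e]+b'I)$ and $\Delta=2\sigma^2\nu\Lambda$, and use $0\le b'/\nu\le\varepsilon/2\le\varepsilon\Lambda/2$.
\end{proof}

\begin{lemma}\label{lem:norm}
Suppose all honest inputs satisfy the norm constraint $(\varphi,\psi,\Lambda)$. Except with probability $4(n+1)2^{-\lambda}$, the matrix \eqref{eq:arrow} meets the hypothesis of Lemma~\ref{lem:test} with scale $2m_1\Lambda$, the promises of the test hold, and a passed test implies $\|\varphi[b',e]\|\le\psi[b',e]+\varepsilon\Lambda$.
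\end{lemma}
\begin{proof}
For each fixed vector $z$, except with probability $2^{-\lambda}$,
\begin{equation}\label{eq:jl}
(1-\gamma)\sqrt{m_0}\,\|z\|\le\|\Pi z\|\le(1+\gamma)\sqrt{m_0}\,\|z\| .
\end{equation}
This is the Johnson--Lindenstrauss bound with limited independence~\cite{cw}, whose proof we recall. Let $\|z\|=1$. With fully independent entries, $\|\Pi z\|^2-m_0$ is a sum of $m_0$ independent centered variables of bounded sub-exponential norm. By Bernstein's inequality, its $L^{2\lambda}$ norm is $O(\sqrt{m_0\lambda}+\lambda)$, which is at most $\gamma m_0/2$ for large $C'$. The $2\lambda$-th moment is the expectation of a polynomial of degree $4\lambda$ in the entries, so it is the same for our $\Pi$. Markov's inequality gives \eqref{eq:jl}.

Put $\varphi_\cB=\varphi[b',e]$ and $\psi_\cB=\psi[b',e]$. The vectors $\varphi_\cB$ and $\varphi(x_i)$, $i\in\cH$, are fixed before $\Pi$ is drawn. Assume \eqref{eq:jl} for all of them. Then $\|\Pi\varphi(x_i)\|\le m_1\psi(x_i)$, so $0\preceq M(x_i)\preceq2m_1\Lambda I$, and Lemma~\ref{lem:test} applies. If the test passes, that lemma gives
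\[
\|\Pi\varphi_\cB\|\le m_1(\psi_\cB+\varepsilon\Lambda/2),\qquad \psi_\cB\le8n\Lambda .
\]
Since $\gamma\sqrt{m_0}\ge1$, we have $m_1\le(1+2\gamma)\sqrt{m_0}$. Using \eqref{eq:jl} and $(1+2\gamma)/(1-\gamma)\le1+6\gamma$,
\[
\|\varphi_\cB\|\le(1+6\gamma)(\psi_\cB+\varepsilon\Lambda/2)\le\psi_\cB+\varepsilon\Lambda/2+54\gamma n\Lambda\le\psi_\cB+\varepsilon\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call the exceptional events of Lemmas~\ref{lem:trace}, \ref{lem:test} and~\ref{lem:norm} \emph{failures}.

\emph{Resilience.} By induction, as long as no failure has occurred, all promises hold and the honest users are active and pairwise adjacent. Each unsuccessful attempt then removes a Byzantine user or an edge with a Byzantine endpoint. This can happen at most $b+b(n-1)=bn$ times. An attempt has at most $J$ tests and one call to \textsc{Trace}, so
\begin{equation}\label{eq:fail}
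\Pr[\text{failure}]\le(bn+1)\big(4(n+1)J+1\big)2^{-\lambda}\le2^{-\kappa-1}.
\end{equation}
Without a failure, the output is $x_\cH+e$, and all tests of the last attempt have passed. By Lemmas~\ref{lem:test} and~\ref{lem:norm}, $e$ is $\varepsilon$-admissible for $b'$ users. If $b'=0$, all keys cancel and $e=0$.

\emph{Privacy.} Let $\cG=[n]\setminus\cT\subseteq\cH$. If $\cG$ is empty, there is nothing to prove. Otherwise let $\rho$ be its largest element, and write $w_\cG=\sum_{i\in\cG}w_i$.

We first show that the users in $\cG$ affect the view only through these sums. For each commitment, define \emph{shifted keys} by
\[
\tilde k_{i\rho}=k_{i\rho}+w_i,\qquad \tilde k_{\rho i}=-\tilde k_{i\rho}\qquad(i\in\cG\setminus\{\rho\}),
\]
and by $\tilde k_{ij}=k_{ij}$ for all other pairs. Before a failure, all edges inside $\cG$ are present. Hence the uploads from $\cG$, including repeated input uploads, are
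\begin{equation}\label{eq:simup}
c_i=\sum_{j\in\partial i}\tilde k_{ij}\quad(i\ne\rho),\qquad c_\rho=w_\cG+\sum_{j\in\partial\rho}\tilde k_{\rho j}.
\end{equation}
At an opening without failure, $f(w_i)=0$ for all $i\in\cG$, that is, $f_\lin(w_i)=-f(0)$. Therefore
\begin{equation}\label{eq:simopen}
z_{i\rho}=-z_{\rho i}=f_\lin(\tilde k_{i\rho})+f(0)\qquad(i\in\cG\setminus\{\rho\}),
\end{equation}
and every other value opened by a user in $\cG$ equals $f_\lin(\tilde k_{ij})$.

The simulator is given $(x_i)_{i\in\cT}$ and $x_\cG$. It runs the federator, the adversary and the users in $\cT\setminus\cB$. On behalf of $\cG$, it handles the shifted keys as if they were ordinary keys and sends the messages \eqref{eq:simup} and \eqref{eq:simopen}. It obtains the sums $w_\cG$ as follows.
\begin{itemize}
\item For the input commitment, it uses $x_\cG$.
\item In a step of \textsc{Trace}, it computes $u_\cG=f[|\cG|,w_\cG]$ from the earlier sums and draws $u'_\cG\sim\mathrm{Bin}(u_\cG,1/2)$.
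\item In \textsc{Test}, it computes $S_\cG=S[|\cG|,x_\cG]$, draws a matrix with independent $\mathcal N(0,S_\cG)$ columns, and rounds it to obtain $Y_\cG$.
\end{itemize}
It stops if one of these distributions is undefined, or if the graph on $\cG$ changes.

We couple the real execution and the simulation one commitment at a time, using the same coins for the federator and $\cT$. Suppose that no failure has occurred and that all shifted keys and sums agree so far. Condition on the entire real history, and consider the next commitment.

In \textsc{Trace}, the real sum $u'_\cG$ has exactly the simulated law, since it is a sum of independent binomials with parameter $1/2$. In \textsc{Test}, the real sum is
\[
Y_\cG=\round{\Gamma_\cG+E},\qquad E=\sum_{i\in\cG\setminus\{\rho\}}(Y_i-\Gamma_i),
\]
while $\round{\Gamma_\cG}$ has the simulated law. Condition further on the $\Gamma_i$ with $i\ne\rho$. Then $\Gamma_\cG+E$ and $\Gamma_\cG$ are Gaussian with a common covariance that is at least $\sigma^2I$. Their means differ by $E$, whose Frobenius norm is at most $n\sqrt{mN}/2$. By Pinsker's inequality, their statistical distance is at most $n\sqrt{mN}/(4\sigma)\le2^{-\lambda}$. So in all cases the sums can be coupled to agree except with probability $2^{-\lambda}$.

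Next condition also on the vectors $w_i$, which obey the bound $U$ unless a failure occurs. The keys $\tilde k_{i\rho}$ are independent and uniform on translates of $\{0,\dots,R-1\}^\ell$ by the $w_i$. Jointly, they are within distance $n\ell U/R=2^{-\lambda}$ of ordinary keys. They too can be coupled to agree except with probability $2^{-\lambda}$.

While these couplings succeed and no failure occurs, \eqref{eq:simup} and \eqref{eq:simopen} show that the two views are identical. We have $L=O(\lambda)$, as verified in Proposition~\ref{prop:cost} below, so there are $O(n^2(J+\lambda))$ commitments. For large $C$, the total coupling error is at most $2^{-\kappa-1}$. Together with \eqref{eq:fail}, this proves privacy.

\emph{Users alone.} If $\cB=\emptyset$ and no failure occurs, the first attempt succeeds. The users then receive only keys, seeds and notices that the checks have passed. The third claim follows from \eqref{eq:fail}.
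\end{proof}

\begin{proposition}\label{prop:cost}
All integers sent in \scheme\ have $O(\lambda)$ bits. Over the whole execution, each honest user communicates $O(nd)$ integers for the input commitment. In each attempt, it communicates a further $O(n^4m(m+\lambda)/\varepsilon^2)$ integers per matrix constraint of size $m$, and $O(n^8\lambda^2/\varepsilon^6)$ integers per norm constraint. An attempt takes $O(J+\lambda)$ rounds, and a successful attempt takes $O(J)$ rounds.
\end{proposition}
\begin{proof}
The parameters $m$, $N$, $\sigma$, $\Delta$ and the key ranges for inputs and samples are $2^{O(\lambda)}$. Accepted uploads lie in the prescribed ranges. Hence the entries of $Y_\tot$, and then $r$ and $V$, are $2^{O(\lambda)}$ regardless of the adversary. So $L=O(\lambda)$, and the keys and opened values in \textsc{Trace} have $O(\lambda)$ bits.

A user exchanges at most $n-1$ input keys. It uploads its input at most $n$ times, since each repeated upload follows the loss of a neighbor. A test costs $O(nmN)$ integers per user, including the announcements, and $N=O(n^3(m+\lambda)/\varepsilon^2)$. For a norm constraint, $m=m_0+1=O(n^2\lambda/\varepsilon^2)$, and the seed consists of $4\lambda$ integers. A call to \textsc{Trace} costs $O(n\lambda)$ integers and $O(\lambda)$ rounds. Apart from tracing, each test takes $O(1)$ rounds.
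\end{proof}

The analysis uses only that the initial graph contains all edges between honest users. For a fixed $\cB$, the graph can therefore be carried from one training iteration to the next. Barring a failure, the \emph{entire} training then has at most $bn$ unsuccessful attempts.

Without faults, the input commitment uses one key vector per pair of users and one upload per user. This is the number of symbols that is necessary for plain secure summation against the federator and $n-2$ users, in the perfectly private two-phase model of~\cite{capacity}. Our symbols are longer, as they have $O(\lambda)$ bits.

\section{Application to FLTrust}

Let $d\ge2$. As in~\cite{byitfl}, the federator's update $g_0\ne0$ is public, and $\tilde g_i$ denotes the update $g_i$ scaled to unit norm. The trust score of a unit vector $\tilde g$ is $\tau(\tilde g)=\max\{0,\langle\tilde g_0,\tilde g\rangle\}$, and its \emph{contribution} is
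\[
\xi(\tilde g)=\big(\tau(\tilde g),\ \tau(\tilde g)\,\tilde g\big)\in\mathbb{R}\times\mathbb{R}^d .
\]
FLTrust adds up the contributions to a pair $(\Sigma_1,\Sigma_2)$ and outputs $\|g_0\|\,\Sigma_2/\Sigma_1$. Each user can compute its own contribution, so the ReLU need not be evaluated on shares. It is enough to validate the contributions. Let $K$ be the convex hull of all possible contributions, and let $\tau_\cH=\sum_{i\in\cH}\tau(\tilde g_i)$.

\begin{thm}\label{thm:fltrust}
In the model of Theorem~\ref{thm:main}, for any number $b$ of Byzantine users and any $\varepsilon\in(0,1]$, an instance of \scheme\ has the following properties.
\begin{enumerate}
\item With probability at least $1-2^{-\kappa}$, the federator obtains a pair $(\Sigma_1,\Sigma_2)$ within distance $\varepsilon$ of the set $\sum_{i\in\cH}\xi(\tilde g_i)+bK$.
\item In that event, if $\tau_\cH>\varepsilon$, the aggregate $\|g_0\|\Sigma_2/\Sigma_1$ is within distance $2\varepsilon\|g_0\|/(\tau_\cH-\varepsilon)$ of a convex combination of aggregates that the $b$ users could force in non-private FLTrust.
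\item Up to statistical distance $2^{-\kappa}$, the federator and any $\cT\supseteq\cB$ learn only the sum of the other users' quantized contributions.
\item Each honest user communicates $O(nd)$ integers, plus $O(n^8\lambda^2/\varepsilon^6)$ integers per attempt. These have $O(\lambda)$ bits, where $\lambda=O(\kappa+\log(nd/\varepsilon))$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The convex hull.} We claim that
\begin{equation}\label{eq:K}
K=\left\{(\tau,v):\ \|v\|\le\tau,\ \begin{pmatrix}1&\tau\\ \tau&\langle\tilde g_0,v\rangle\end{pmatrix}\succeq0\right\}.
\end{equation}
The right-hand side is convex. It contains every contribution, since these satisfy $\|v\|=\tau$ and $\langle\tilde g_0,v\rangle=\tau^2$. Conversely, let $(\tau,v)$ belong to it, so that $\tau^2\le\langle\tilde g_0,v\rangle\le\|v\|\le\tau$. If $\tau=0$, the point is $0=\xi(-\tilde g_0)$. Otherwise put $s=\langle\tilde g_0,v\rangle/\tau\in[\tau,1]$. The vector $v/\tau$ lies in the unit ball and has inner product $s$ with $\tilde g_0$. As $d\ge2$, it is a convex combination of unit vectors with that same inner product. Hence $(s,sv/\tau)\in K$. Scaling by $\tau/s\le1$ and using $0\in K$ gives $(\tau,v)\in K$. In particular, all points of $K$ have norm at most $\sqrt2$.

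\emph{The instance.} Put $\eta=\varepsilon/400$, $q=\lceil nd/\eta\rceil$ and $\hat g=\round{q\tilde g_0}$. User $i$ has the input $x_i=\round{q\,\xi(\tilde g_i)}\in\mathbb{Z}^{d+1}$. Write $x=(x_\tau,x_v)$. We run \scheme\ with slack $\eta$ and the two constraints
\[
\|x_v\|\le x_\tau+d\le2q,\qquad 0\preceq\begin{pmatrix}q^2&qx_\tau\\ qx_\tau&\langle\hat g,x_v\rangle\end{pmatrix}+2dqI\preceq6q^2I .
\]
Honest inputs satisfy the first, since rounding changes $\|x_v\|-x_\tau$ by at most $(\sqrt d+1)/2\le d$. For the second, the unrounded matrix is $q^2$ times the matrix in \eqref{eq:K}, and has eigenvalues in $[0,2q^2]$. Rounding changes it in norm by at most $q/2+q\sqrt d+d/4\le2dq$. So honest inputs are valid. Claims 3 and 4 now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}. The federator sets $(\Sigma_1,\Sigma_2)=x_\tot/q$.

\emph{Claim 1.} Write $e/q=(\tau,v)$. Since $b'd/q\le\eta$, admissibility gives
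\[
\|v\|\le\tau+3\eta,\qquad \begin{pmatrix}b'&\tau\\ \tau&\langle\hat g/q,v\rangle\end{pmatrix}\succeq-8\eta I .
\]
As $\|\hat g/q\|\le2$, the determinant yields $\tau^2\le(n+1)(2\tau+1)$. Thus $\tau\le2n+3$ and $\|v\|\le6n$. Replacing $\hat g/q$ by $\tilde g_0$ therefore changes the matrix by at most $6n\sqrt d/(2q)\le3\eta$, which leaves it $\succeq-11\eta I$.

The point $\xi^\circ=(1/2,\frac38\tilde g_0)\in K$ has slack $1/8$ in the first inequality of \eqref{eq:K}. Its matrix has determinant $1/8$ and trace $11/8$, so it is $\succeq I/11$. With $\mu=121\eta$, it follows that
\[
\xi'=\frac{(\tau,v)+\mu\xi^\circ}{b'+\mu}\in K,\qquad \|(\tau,v)-b'\xi'\|=\mu\|\xi'-\xi^\circ\|\le343\eta .
\]
Moreover $b'\xi'\in bK$, because $0\in K$. The honest rounding errors add at most $n\sqrt{d+1}/(2q)\le\eta$. The total error is below $\varepsilon$.

\emph{Claim 2.} Let $(s_1,s_2)$ be a point of $\sum_{i\in\cH}\xi(\tilde g_i)+bK$ within distance $\varepsilon$ of $(\Sigma_1,\Sigma_2)$. It is a convex combination of pairs that arise in non-private FLTrust when all Byzantine users submit a common update. These pairs have positive first coordinates, so $s_2/s_1$ is a convex combination of their quotients. Since $\|s_2\|\le s_1$ and $\Sigma_1\ge\tau_\cH-\varepsilon$,
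\[
\left\|\frac{\Sigma_2}{\Sigma_1}-\frac{s_2}{s_1}\right\|\le\frac{\|\Sigma_2-s_2\|+|s_1-\Sigma_1|}{\Sigma_1}\le\frac{2\varepsilon}{\tau_\cH-\varepsilon}.\qedhere
\]
\end{proof}

The distance to a fixed vector is a convex function. So, by Claim~2, the worst-case distance of the aggregate from any target, such as the true gradient, exceeds that of non-private FLTrust by at most $2\varepsilon\|g_0\|/(\tau_\cH-\varepsilon)$. Table~\ref{tab:compare} compares the resulting scheme with its predecessors.

\begin{table}[h]
\centering
\caption{IT private versions of FLTrust. Communication is counted in symbols per user. For \scheme, the second term is paid once per attempt. Unlike the other two schemes, \scheme\ releases $\Sigma_1$ and does not protect users who drop out after uploading.}
\label{tab:compare}
\begin{tabular}{l|c|c|c}
 & ByITFL~\cite{byitfl} & LoByITFL~\cite{journal} & \scheme\\ \hline
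Condition on $n$ & $n\ge2b+(D+2)(P+t-1)+p+1$ & $n\ge b+t+p+P$ & none\\
Trusted third party & no & yes & no\\
Trust score & polynomial & polynomial & exact ReLU\\
Privacy & perfect & perfect & statistical\\
Communication & $O(dn^3/P+n^4)$ & $O((d/P+D)n)$ & $O(dn+n^8\lambda^2/\varepsilon^6)$
\end{tabular}
\end{table}

\section{Conclusion}

With a federator that follows the protocol, statistically private aggregation can enforce norm and semidefinite constraints, up to a small slack, without any bound on the numbers of Byzantine or colluding users. Individual users cannot be bound to their inputs in this regime. The Byzantine users as a group can be, and a covariance test certifies their joint contribution. This gives a private version of FLTrust that tolerates a Byzantine majority.

Three questions remain. The first is how far the overhead can be reduced, and whether a polynomial dependence on $1/\varepsilon$ is necessary. The second is which other convex sets, such as the $\ell_1$ ball, can be validated with polynomial communication. The third is whether the guarantees can be kept when the federator shares its view during the execution, in which case Lemma~\ref{lem:indep} no longer applies.

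\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{zhu} L. Zhu, Z. Liu, and S. Han, ``Deep leakage from gradients,'' in \emph{NeurIPS}, 2019.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.
\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' in \emph{NDSS}, 2021.
\bibitem{eiffel} A. Roy Chowdhury, C. Guo, S. Jha, and L. van der Maaten, ``EIFFeL: Ensuring integrity for federated learning,'' in \emph{ACM CCS}, 2022.
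\bibitem{rofl} H. Lycklama, L. Burkhalter, A. Viand, N. K\"uchler, and A. Hithnawi, ``RoFL: Robustness of secure federated learning,'' in \emph{IEEE S\&P}, 2023.
\bibitem{acorn} J. Bell \emph{et al.}, ``ACORN: Input validation for secure aggregation,'' in \emph{USENIX Security}, 2023.
\bibitem{armadillo} Y. Ma, Y. Guo, H. Karthikeyan, and A. Polychroniadou, ``Armadillo: Robust single-server secure aggregation for federated learning with input validation,'' arXiv:2511.10863, 2025.
\bibitem{prio} H. Corrigan-Gibbs and D. Boneh, ``Prio: Private, robust, and scalable computation of aggregate statistics,'' in \emph{NSDI}, 2017.
\bibitem{talwar} K. Talwar, ``Differential secrecy for distributed data and applications to robust differentially secure vector summation,'' arXiv:2202.10618, 2022.
\bibitem{byitfl} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Byzantine-resilient secure aggregation for federated learning without privacy compromises,'' in \emph{IEEE ITW}, 2024, arXiv:2405.08698.
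\bibitem{journal} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Perfect privacy for discriminator-based Byzantine-resilient federated learning,'' arXiv:2506.13561, 2025.
\bibitem{chaum} D. Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{J. Cryptology}, vol.~1, pp.~65--75, 1988.
\bibitem{pw} B. Pfitzmann and M. Waidner, ``Unconditionally untraceable and fault-tolerant broadcast and secret ballot election,'' Hildesheimer Informatik-Berichte, Universit\"at Hildesheim, 1992.
\bibitem{bt} A. Broadbent and A. Tapp, ``Information-theoretic security without an honest majority,'' in \emph{ASIACRYPT}, 2007.
\bibitem{bjt} A. Broadbent, S. Jeffery, and A. Tapp, ``Exact, efficient and information-theoretically secure voting with an arbitrary number of cheaters,'' arXiv:1011.5242, 2010.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
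\bibitem{dwork} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{EUROCRYPT}, 2006.
\bibitem{faf} B. Alon, E. Omri, and A. Paskin-Cherniavsky, ``MPC with friends and foes,'' in \emph{CRYPTO}, 2020.
\bibitem{zhaosun} Y. Zhao and H. Sun, ``Information theoretic secure aggregation with user dropouts,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~11, 2022.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
\bibitem{cw} K. L. Clarkson and D. P. Woodruff, ``Numerical linear algebra in the streaming model,'' in \emph{ACM STOC}, 2009.
\bibitem{capacity} L. Yi, J. Zhu, K. Wan, and X. Tang, ``The capacity of information-theoretic secure aggregation in federated learning,'' arXiv:2606.07277, 2026.
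\end{thebibliography}

\end{document}
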